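# Beyond the Noise Threshold: Minimax Rates for Learning from Clean and Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a Gaussian-smoothed distribution can be learned in total variation from a few clean samples and many corrupted ones. The theory behind Ambient Diffusion Omni bounds the errors of two estimators, one that discards the corrupted data and one that pools them, and leaves lower bounds open. We find the minimax risk when the distance between the two distributions is bounded by an arbitrary function of the noise level. Below an inverse-polylogarithmic noise level, the risk has an explicit formula, sharp up to constants in one dimension and up to logarithms in every dimension. Above that level, we give a variational formula that is sharp up to logarithms. Switching between the two estimators is optimal when the distance decays polynomially, but not in general. For a class of high-frequency corruptions, every reweighting of the two samples has error about $n^{-1/2}$, where $n$ is the number of clean samples, while the optimal error is close to $n^{-1}$. One estimator attains the explicit rate up to logarithms at all these noise levels, with no knowledge of the corruption.

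## 1 Introduction

A diffusion model learns its target distribution at many levels of Gaussian noise. Noise hides defects, so low-quality samples can be useful at some of these levels. Daras, Rodriguez-Munoz, Klivans, Torralba and Daskalakis [1] built Ambient Diffusion Omni on this observation. They bound the error of a model trained on clean data and of a model trained on all the data, and they switch from the first to the second when the bounds cross. They ask for matching lower bounds showing that pooling is optimal beyond a noise threshold.

We answer this question, and the answer depends on how quickly noise erases the corruption. If the distance between the clean and corrupted distributions decays like a sufficiently high power of the noise level, the threshold rule is minimax optimal. If only the initial distance is bounded, as in [1], there is no such threshold: the relative benefit of the corrupted data does not grow with the noise.

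Our main result covers arbitrary decay and shows that the two estimators of [1] can both be far from optimal. Agreement of two distributions at a *high* noise level forces their low frequencies to agree, and this remains useful at every *lower* noise level. The corrupted data can supply those frequencies. The clean data then need to supply only the high frequencies, where the noise damps their sampling error exponentially. The resulting error can be nearly the square of the error of the switching rule, and we prove that no estimator does better.

## 2 Background and Related Work

**Learning from corrupted data.** Consider $n$ samples from a $\lambda$-Lipschitz density on $[0,1]$. Theorem 4.1 of [1] bounds the total variation error of the empirical measure at noise level $\sigma$, with probability $1-\delta$, by a constant times
$$\frac1n+\frac1{\sigma^2n}+\sqrt{\frac{\log n+\log(1\vee\lambda)+\log(2/\delta)}{\sigma^2n}}. \tag{2.1}$$
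Pooling with $m$ samples from a distribution at distance $\varepsilon$ replaces $n$ by $n+m$ and adds a bias of order $m\varepsilon/((n+m)\sigma)$.

Ambient Dataloops [2] uses these bounds and improves the bias when an accurate correction map is available. Ambient Diffusion Policy [3] proves faster contraction for stationary Gaussians that agree at low frequencies. These results are upper bounds. Minimax rates are known for finite mixtures observed under different amounts of Gaussian noise [4], and for density estimation under drift [5]. The latter is the closest precedent for Theorem 4.4(a).

**Estimating smoothed distributions.** The $n^{-1/2}$ rate for smoothed empirical measures in total variation appears in [6], and the variance argument behind it is classical [7]. Optimal rates for diffusion models trained on one clean sample are studied in [8, 9]. We claim no novelty for the one-sample bounds (3.1) and (3.2) below.

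**Recovery along the heat flow.** The closest idea to our main theorem is due to Magaril-Il'yaev and Osipenko [10]. They recover a solution of the heat equation from inaccurate observations at other times, in a deterministic $L^2$ setting, and show that two observation times suffice. Our problem has sampling error, $L^1$ loss and constraints, positivity, and compact support. Our adaptive estimator borrows from Lepski's method [11] and block thresholding [12]. Oscillating perturbations are a standard source of lower bounds in deconvolution [13].

## 3 Method

**Problem setting.** We observe $n\ge1$ independent samples from $P$ and $m\ge0$ from $Q$, both supported on $I=[0,1]^d$. Their empirical measures are $\bar P$ and $\bar Q$. Put $N=n+m$ and $\ell=\log(eN)$.

Let $\gamma_s=\mathcal N(0,s^2\mathrm I)$, and write $\nu_s=\nu*\gamma_s$ for a noise level $s\ge0$. The norm $\|\cdot\|$ is the $L^1$ or total variation norm, so $\|P-Q\|=2\,\mathrm d_{\rm TV}(P,Q)$. Hats denote Fourier transforms. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ unless stated otherwise.

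The class $\mathcal P_\lambda$ consists of the distributions on $I$ whose density is $\lambda$-Lipschitz on $\mathbb R^d$. We allow $\lambda=\infty$, meaning all distributions on $I$. To exclude degenerate classes, we assume that $\lambda$ is at least twice the Lipschitz constant of $p_*(x)=\prod_i6x_i(1-x_i)\mathbf 1_I(x)$.

A *profile* is any function $\Delta:[0,\infty)\to[0,1]$. Let $\mathcal C(\Delta)$ be the set of pairs $(P,Q)$ with $P\in\mathcal P_\lambda$ and
$$\mathrm d_{\rm TV}(P_s,Q_s)\le\Delta(s)\qquad\text{for all }s\ge0.$$
The left side is the curve that the classifier of [1] is meant to track. We study
$$R(\sigma)=\inf_f\sup_{(P,Q)\in\mathcal C(\Delta)}\mathbb E\|f-P_\sigma\|,$$
where $f$ ranges over estimators with values in $L^1$. Normalizing the positive part of $f$ gives a density and at most doubles the error.

**The two baselines.** Define
$$k_n(\sigma)=\begin{cases}n^{-1/2}\sigma^{-d/2},&\sigma\le1,\\ n^{-1/2}\sigma^{-1},&\sigma\ge1,\end{cases}\qquad h_n=(\lambda^2n)^{-1/(d+2)},\qquad r_n(\sigma)=1\wedge k_n(\sigma\vee h_n).$$
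For finite $\lambda$, we have $k_n(h_n)=\lambda h_n$. We often omit the argument $\sigma$.

- **Algorithm 1** outputs $f^{(1)}=\bar P_{\sigma\vee h_n}$.
- **Algorithm 2** outputs $f^{(2)}=\big(\frac nN\bar P+\frac mN\bar Q\big)_{\sigma\vee h_N}$.

These are the algorithms of [1], with extra smoothing at very low noise. They satisfy
$$\mathbb E\|f^{(1)}-P_\sigma\|\lesssim r_n,\qquad \mathbb E\|f^{(2)}-P_\sigma\|\lesssim r_N+\|P_\sigma-Q_\sigma\|. \tag{3.1}$$
For comparison with (2.1), every $P$ on $I$ satisfies, with probability $1-\delta$,
$$\|\bar P_\sigma-P_\sigma\|\lesssim k_n(\sigma)+\frac1{1\vee\sigma}\sqrt{\frac{\log(1/\delta)}n}. \tag{3.2}$$

### 3.1 Learning with a known profile

We split the Gaussian kernel into a high-frequency part $H$ and a low-frequency part $\gamma_\sigma-H$, and output
$$f=H*\bar P+(\gamma_\sigma-H)*\bar Q. \tag{3.3}$$
The profile determines both the location and the width of the transition. If smoothness already makes $H*P$ negligible, we drop the first term. Appendix A.2 specifies these choices and the cases in which a simpler estimator suffices.

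### 3.2 Learning with an unknown profile

Suppose $m\ge n$. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $j\in\mathbb Z$, put
$$\omega_j=e^{j/\ell},\qquad F_j(\xi)=\chi(\ell\log|\xi|-j).$$
Define band kernels by $\hat B_0=F_0$ and $\hat B_j=F_j-F_{j-1}$ for $1\le j\le J=\lceil\ell^2\rceil$. For a large constant $C$, set
$$v_j=C\ell^C(\omega_j^d/n)^{1/2},\qquad S_j=C\ell^C\min\{1,\lambda/\omega_j\}.$$

**Algorithm 3** treats each band in two steps.

1. If $\|B_j*(\bar P-\bar Q)\|\le3v_j$, set $Z_j=B_j*\bar Q$. Otherwise set $Z_j=B_j*\bar P$.
2. If $\|Z_j\|>2S_j$, replace $Z_j$ by zero.

It returns the single function $\tilde p=\sum_{j=0}^JZ_j$. Its estimate at noise level $\sigma$ is $\tilde p_\sigma$.

## 4 Theory

**The minimax rate.** Noise of level $s$ damps an oscillation of frequency $\omega$ by $e^{-s^2\omega^2/2}$. The largest amplitude that the profile permits at this frequency is therefore
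$$A(\omega)=\inf_{s\ge0}\Delta(s)\,e^{s^2\omega^2/2}.$$
Define
$$\Phi(\sigma)=\sup_{\omega\ge1}\ e^{-\sigma^2\omega^2/2}\min\left\{A(\omega),\ \frac\lambda\omega,\ \frac1{\sqrt n}\Big(\frac{\omega}{1+\sigma^2\omega^2}\Big)^{d/2}\right\}.$$
The three terms are the costs of trusting the corrupted data, ignoring the frequency, and learning it from the clean data.

**Theorem 4.1 (Minimax rate for an arbitrary profile).** *There is a constant $c_0>0$ with the following property. Let $\Delta$ be a profile with $\inf\Delta>0$, and put $L=\log(eN/\inf\Delta)$. If $\sigma>0$ and $\sigma\vee h_n\le c_0L^{-3/2}$, then*
$$r_N(\sigma)+\Phi(\sigma)\ \lesssim\ R(\sigma)\ \lesssim\ L^{(d-1)/2}\big(r_N(\sigma)+\Phi(\sigma)\big).$$
*In particular, for $d=1$, $R\asymp r_N+\Phi$ with absolute constants.*

If $\Delta\ge N^{-O(1)}$, then $L$ is of order $\log N$, and the condition on $h_n$ asks only for polylogarithmically many clean samples. All our lower bounds use pairs in which $Q$ also belongs to $\mathcal P_\lambda$. All proofs are in the Appendix.

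The formula has a geometric reading when $\lambda=\infty$. Apart from the factor $1+\sigma^2\omega^2$, $\Phi$ is the upper envelope of the curves $s\mapsto ae^{-s^2\omega^2/2}$ that lie below $\min\{\Delta,k_n\}$. Switching pays this minimum. The optimal estimator pays a minorant of it that is log-convex in the noise variance.

**Theorem 4.2 (One estimator for all profiles and noise levels).** *Let $m\ge n$ and $P\in\mathcal P_\lambda$, and let $Q$ be any distribution on $I$. Compute $\Phi$ from the true curve $\Delta(s)=\mathrm d_{\rm TV}(P_s,Q_s)$. With probability at least $1-1/N$, Algorithm 3 satisfies*
$$\|\tilde p_\sigma-P_\sigma\|\lesssim\ell^{C}\big(r_N(\sigma)+\Phi(\sigma)\big)\qquad\text{for all }\sigma\in(0,1].$$

At higher noise, the support constraint must enter the formula. Let $M(\sigma)$ be the supremum of $\|\nu_\sigma\|$ over signed measures $\nu$ on $I$ such that $\|\nu_s\|\le\min\{\Delta(s),k_n(s)\}$ for all $s\ge0$.

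**Theorem 4.3 (The remaining noise levels).** *For every profile and every $\sigma>0$,*
$$\Big(\frac{\sigma\wedge1}{\ell}\Big)^{C}\big(k_N(\sigma)+M(\sigma)\big)\ \lesssim\ R(\sigma)\ \lesssim\ \ell\,\big(k_N(\sigma)+M(\sigma)\big).$$

For $\sigma\ge c_0L^{-3/2}$, the two sides differ by a factor $L^{O(1)}$. Theorems 4.1 and 4.3 thus cover the whole diffusion.

**When switching is optimal.** For slowly decaying profiles, the better baseline is optimal up to constants in every dimension.

**Theorem 4.4 (Matching lower bounds for Algorithms 1 and 2).**

*(a) If $\Delta\equiv\varepsilon$, then for every $\sigma>0$,*
$$R(\sigma)\asymp\min\Big\{r_n(\sigma),\ r_N(\sigma)+\frac{\varepsilon}{1\vee\sigma}\Big\}.$$

*(b) Suppose that $\Delta$ is nonincreasing and $s^k\Delta(s)$ is nondecreasing for an integer $k\ge1$. Then for $h_n\le\sigma\le1$, with constants depending also on $k$,*
$$R(\sigma)\asymp\min\{r_n(\sigma),\ r_N(\sigma)+\Delta(\sigma)\}.$$

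This settles the threshold question of [1]. Consider $\sigma\ge h_n\vee n^{-1/d}$, where $r_n=k_n$ and $r_N=k_N$.

- Let $\Delta(s)=\min\{1,(w/s)^k\}$ with $k>d/2$. Among these noise levels with $\sigma\le1$, Algorithm 1 is rate optimal below $(nw^{2k})^{1/(2k-d)}$ and Algorithm 2 is rate optimal above it.
- If only $\mathrm d_{\rm TV}(P,Q)\le\varepsilon$ is known, then
$$\frac{R(\sigma)}{r_n(\sigma)}\asymp\min\Big\{1,\ \sqrt{n/N}+\varepsilon\sqrt n\,(\sigma\wedge1)^{d/2}\Big\}.$$
The right side is nondecreasing in $\sigma$, so the corrupted data help most at *low* noise.

**When switching is far from optimal.** The next profile describes corruption at frequencies of about $\Omega$ and above.

**Corollary 4.5 (A nearly quadratic gain).** *Fix $\lambda$ and $\kappa\ge1$. Let $m=n^2$, $\Omega=(\log n)^3$, $\sigma=\sqrt{\log n}/\Omega$ and*
$$\Delta(s)=\max\{e^{-s^2\Omega^2/2},\,n^{-\kappa}\}.$$
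*As $n\to\infty$, $R(\sigma)$ equals $n^{-1+1/(4\kappa)}$ up to powers of $\log n$. For every $w\in[0,1]$, the worst-case risk of $((1-w)\bar P+w\bar Q)_\sigma$ over $\mathcal C(\Delta)$ is at least $n^{-1/2}(\log n)^{-O(1)}$.*

> **Takeaway.** The value of corrupted data at one noise level depends on their distance from the clean data at all noise levels. Choosing the data source by frequency captures this value, while choosing it by noise level can lose a polynomial factor.

## 5 Limitations and Future Work

Logarithmic gaps remain in Theorem 4.1 for $d\ge2$, and in Theorems 4.2 and 4.3. The quantity $M$ is variational, and a closed form for general profiles would be useful. Like the theory in [1], ours concerns estimation of the smoothed density and does not analyze network training. We have not optimized the dependence on $d$. It would be interesting to turn Algorithm 3 into a frequency-dependent denoising objective.

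## 6 Conclusion

A noise threshold is the optimal way to use corrupted data when their discrepancy decays like a high enough power of the noise level. In general, the optimal error is determined by the whole discrepancy curve, and it can be much smaller than the error of either filtering or pooling.

## References

[1] G. Daras, A. Rodriguez-Munoz, A. Klivans, A. Torralba, C. Daskalakis. Ambient Diffusion Omni: Training good models with bad data. arXiv:2506.10038.

[2] A. Rodriguez-Munoz, W. Daspit, A. Klivans, A. Torralba, C. Daskalakis, G. Daras. Ambient Dataloops: Generative models for dataset refinement. arXiv:2601.15417.

[3] A. Wei et al. Ambient Diffusion Policy: Imitation learning from suboptimal data in robotics. arXiv:2606.12365.

[4] G. Daras, Y. Cherapanamjeri, C. Daskalakis. How much is a noisy image worth? Data scaling laws for Ambient Diffusion. arXiv:2411.02780.

[5] A. Mazzetto, E. Upfal. Nonparametric density estimation under distribution drift. arXiv:2302.02460.

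[6] Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.

[7] L. Devroye, L. Györfi. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

[8] Z. Dou, S. Kotekal, Z. Xu, H. Zhou. From optimal score matching to optimal sampling. arXiv:2409.07032.

[9] Y. Gao, Y. Jiao. Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145.

[10] G. G. Magaril-Il'yaev, K. Yu. Osipenko. Optimal recovery of the solution of the heat equation from inaccurate data. *Sb. Math.* 200 (2009), 665–682.

[11] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[12] P. Hall, G. Kerkyacharian, D. Picard. Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 1998.

[13] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.

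[14] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Theoretical Results

Throughout, $\mu=P-Q$. Let $K$ be the Schwartz kernel with $\hat K(\xi)=\chi(4|\xi|-1)$, and put $K^\omega(x)=\omega^dK(\omega x)$. The spectrum of $K^\omega$ lies in $\{|\xi|\le\omega/2\}$. For a Fourier multiplier $G$, let $\|G\|_{\mathcal A}$ be the $L^1$ norm of its inverse transform. The two multiplier estimates we need, Lemmas A.3 and A.4, are proved in Section A.6.

### A.1 Kernel estimation

**Lemma A.1.** *For every distribution $P$ on $I$ and every Schwartz kernel $G$,*
$$\mathbb E\|G*(\bar P-P)\|\lesssim n^{-1/2}\|(1+|x|)^dG\|_2\asymp n^{-1/2}\sum_{j=0}^d\|D^j\hat G\|_2.$$
*Moreover, $\mathbb E\|\bar P_\sigma-P_\sigma\|\lesssim k_n(\sigma)$ and $\mathbb E\sup_{s\ge1}s\|\bar P_s-P_s\|\lesssim n^{-1/2}$.*

*Proof.* The first expectation is at most $n^{-1/2}\int(G^2*P)^{1/2}$. Apply Cauchy–Schwarz with weight $(1+|x|)^d$, use that $P$ is supported on $I$, and apply Plancherel. Taking $G=\gamma_\sigma$ gives the second claim for $\sigma\le1$.

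For $s\ge1$ and $\nu=\bar P-P$,
$$\|\nu_s\|^2\le\int\frac{\nu_s^2}{\gamma_s}=\iint e^{x\cdot y/s^2}\,d\nu(x)\,d\nu(y)\le\frac1{s^2}\sum_{|\alpha|\ge1}\frac{(\int x^\alpha d\nu)^2}{\alpha!}.$$
The sum has expectation at most $e^d/n$, which proves the rest. ∎

The bounds (3.1) follow because $\|P_h-P_\sigma\|\lesssim\lambda h$ and $\|\mu_h\|\le\|\mu_\sigma\|$ for $h>\sigma$. Changing one sample changes $\|\bar P_\sigma-P_\sigma\|$ by at most $C/(n(1\vee\sigma))$, so McDiarmid's inequality gives (3.2).

### A.2 The upper bound in Theorem 4.1

If $m<n$, then $r_n\asymp r_N$ and Algorithm 1 suffices. Assume $m\ge n$, so that $r_m\asymp r_N$. Put
$$\rho=2(\Phi+r_m),\qquad\Lambda=L^{(d-1)/2}.$$
We may assume $\rho\le1$, and then $r_m=k_m(\sigma\vee h_m)$. For a frequency $\omega$, write $u=\sigma^2\omega^2$ and $b=\omega/(1+u)$.

**Choosing the frequency.** By the definition of $\Phi$, the following relatively open sets cover $[1,\infty)$:
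$$\begin{aligned}
U_0&=\{\omega:\Delta(s)e^{(s^2-\sigma^2)\omega^2/2}<\rho\text{ for some }s>\sigma\},\\
U_1&=\{\omega:\Delta(s')e^{(s'^2-\sigma^2)\omega^2/2}<\rho\text{ for some }s'\le\sigma\},\\
U_2&=\{\omega:e^{-u/2}\lambda/\omega<\rho\},\\
U_3&=\{\omega:e^{-u/2}(b^d/n)^{1/2}<\rho\}.
\end{aligned}$$
Let $\omega_-=1/(\sigma\vee h_n)$, and define $\omega_+\ge\omega_-$ as follows.

- If $\sigma\ge h_m$, let $\omega_+=\sqrt L/\sigma$. It lies in $U_1$, with $s'=0$, because $e^{-L/2}\le N^{-1/2}<\rho$.
- If $\sigma<h_m$, let $\omega_+=1/h_m$. It lies in $U_2$ because $\lambda h_m=r_m$.

The interval $[\omega_-,\omega_+]$ is connected. It therefore contains a point $\omega\in U_1\cup U_2\cup U_3$ such that either $\omega=\omega_-$ or $\omega\in U_0$. Fix this $\omega$.

We have $u\le L$. If $u>4$, then $\omega\ne\omega_-$, so $\omega\in U_0$; in that case also $\sigma\ge h_m$. Whenever $\omega\in U_0$, fix a witness $s$ and put $\beta=(s^2-\sigma^2)/2$. Then
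$$e^{\beta\omega^2}\|\mu_s\|\le2\rho,\qquad\beta\omega^2\le L, \tag{A.1}$$
where the second inequality uses $\Delta\ge e^{-L}$ and $\rho\le1$.

**Case 1: $\omega\in U_1$.** By (3.1), it suffices to show $\|\mu_\sigma\|\lesssim\Lambda\rho$. Let $s'$ be a witness and put $\alpha=(\sigma^2-s'^2)/2$. If $u\le4$ or $\alpha=0$, then $\|\mu_\sigma\|\le\|\mu_{s'}\|\lesssim\rho$.

Otherwise (A.1) holds. With $F$ from Lemma A.4,
$$\widehat{\mu_\sigma}=Fe^{\beta|\xi|^2}\widehat{\mu_s}+(1-F)e^{-\alpha|\xi|^2}\widehat{\mu_{s'}}.$$
Hence $\|\mu_\sigma\|\lesssim\Lambda\big(e^{\beta\omega^2}\|\mu_s\|+e^{-\alpha\omega^2}\|\mu_{s'}\|\big)\lesssim\Lambda\rho$.

**Case 2: $\omega\in U_2\cup U_3$ and $u\le4$.** Note that $r_n\le(\omega_-^d/n)^{1/2}\le\lambda/\omega_-$. If $\omega\in U_3$, or if $\omega=\omega_-\in U_2$, it follows that $r_n\lesssim\rho$, and Algorithm 1 suffices.

Otherwise $\omega\in U_0\cap U_2$, and we output $K^\omega*\bar Q$. Its risk is at most
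$$\mathbb E\|K^\omega*(\bar Q-Q)\|+\|K^\omega*\mu\|+\|K^\omega*P-P\|+\|P-P_\sigma\|.$$
By Lemmas A.1 and A.3 and by (A.1), this is $\lesssim(\omega^d/m)^{1/2}+\rho+\lambda/\omega+\lambda\sigma$. Each term is $\lesssim\rho$, since $\omega\le2/(\sigma\vee h_m)$ and $\omega\in U_2$.

**Case 3: $\omega\in U_2\cup U_3$ and $u>4$.** Take $F$ from Lemma A.4 with $\alpha=\sigma^2/2$, and define $\hat H=(1-F)e^{-\sigma^2|\xi|^2/2}$. That lemma and (A.1) give
$$\|(\gamma_\sigma-H)*\mu\|\lesssim\Lambda\rho,\qquad\|H\|\lesssim\Lambda e^{-u/2}.$$
Since $\sigma^2u\le\sigma^2L\le1$, the lemma also gives
$$\sum_{j\le d}\|D^j\hat H\|_2\lesssim e^{-u/2}\sigma^{-d/2}u^{(d-2)/4}\asymp e^{-u/2}u^{(d-1)/2}b^{d/2}. \tag{A.2}$$
The middle expression is $\lesssim\sigma^{-d/2}$. By Lemma A.1,
$$\mathbb E\|(\gamma_\sigma-H)*(\bar Q-Q)\|\lesssim k_m(\sigma)=r_m.$$
Thus $(\gamma_\sigma-H)*\bar Q$ estimates $(\gamma_\sigma-H)*P$ with risk $\lesssim\Lambda\rho$.

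It remains to estimate $H*P$. If $\omega\in U_3$, use $H*\bar P$, whose risk is $\lesssim\Lambda\rho$ by (A.2) and Lemma A.1. If $\omega\in U_2$, use zero. Since $u>4$, $\hat H$ vanishes on $\{|\xi|\le\omega/2\}$, so
$$\|H*P\|=\|H*(P-K^\omega*P)\|\lesssim\Lambda e^{-u/2}\lambda/\omega\le\Lambda\rho.\qquad∎$$

### A.3 Lower bounds

We use Assouad's lemma in the following form [14, Theorem 2.12]. Suppose that targets indexed by $\{\pm1\}^q$ are separated by at least $\delta$ times the Hamming distance, and that the laws of the data at neighboring indices are within total variation $1/2$. Then the minimax risk is at least $q\delta/8$.

**Lemma A.2 (From one perturbation to a lower bound).** *Let $1\le b\le\omega$. Let $\psi$ be smooth and supported in $\{|x|\le1/8\}$, with $\int\psi=0$ and*
$$|\psi(x)|+\omega^{-1}|\nabla\psi(x)|\lesssim(1+b|x|)^{-d-1}.$$
*Suppose that $b=1$, or that $\int_{|x|>D/(2b)}|\psi_\sigma|\le\|\psi_\sigma\|/4$ for a constant $D\ge1$. Let $0\le a\le\min\{1,\lambda/\omega\}$. Then $R(\sigma)\gtrsim ab^d\|\psi_\sigma\|$ under either of these conditions:*

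1. *$a\le(b^d/N)^{1/2}$;*
2. *$a\le(b^d/n)^{1/2}$, and $ab^d\|\psi_s\|\lesssim\Delta(s)$ for all $s\ge0$.*

*Proof.* Take $D=1$ if $b=1$. Let $z_1,\dots,z_q$ be the points of $[3/8,5/8]^d$ on the lattice of spacing $D/b$ through the center of $I$. Then $q\asymp b^d$, and $q=1$ if $b=1$. For a small constant $c$, set
$$p^\theta=p_*+ca\sum_{j=1}^q\theta_j\psi(\cdot-z_j),\qquad\theta\in\{\pm1\}^q.$$
The perturbation is supported in $[1/4,3/4]^d$, where $p_*\ge1$. It is $O(ca)$ and its gradient is $O(ca\omega)$. Hence $p^\theta\in\mathcal P_\lambda$, and neighboring densities have $\chi^2$ divergence $O(c^2a^2b^{-d})$.

Under condition 1, take $P=Q=p^\theta$. Under condition 2, take $P=p^\theta$ and $Q=p_*$. In both cases the pairs belong to $\mathcal C(\Delta)$, and neighboring data laws are within total variation $1/2$.

The open balls of radius $D/(2b)$ around the $z_j$ are disjoint. Integrating over them gives, for any real $t_j$,
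$$\Big\|\sum_jt_j\psi_\sigma(\cdot-z_j)\Big\|\ge\Big(\frac34-\frac14\Big)\|\psi_\sigma\|\sum_j|t_j|.$$
This inequality is trivial when $q=1$. Assouad's lemma finishes the proof. ∎

**Proof of Theorem 4.4.** The upper bounds follow from (3.1). For part (a), we also use [1, Theorem 4.2], which states that $\|\mu_\sigma\|\le\|\mu\|\operatorname{diam}(I)/(2\sigma)$.

For the lower bounds, let $\varphi$ be a smooth even density supported in $\{|x|\le1/8\}$. For $\sigma\wedge1\le h\le1$, take $\psi(x)=(\partial_1^k\varphi)(x/h)$ and $b=\omega=1/h$. Then
$$b^d\|\psi_s\|\lesssim\min\{1,(h/s)^k\},\qquad b^d\|\psi_\sigma\|\gtrsim(1\vee\sigma)^{-k}.$$
The first bound follows by moving the derivatives onto $\gamma_s$. The second follows by evaluating the Fourier transform at $e_1/(h\vee\sigma)$. If $\sigma\le h$, Gaussian tails give the localization required by Lemma A.2. Otherwise $b=1$.

Apply condition 1 with $k=1$, $h=(\sigma\vee h_N)\wedge1$ and $a=1\wedge(Nh^d)^{-1/2}$. Here $a\le\lambda h$ because $h\ge h_N$. This gives
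$$R(\sigma)\gtrsim r_N(\sigma)\qquad\text{for every profile and every }\sigma>0. \tag{A.3}$$

Now take $h=(\sigma\vee h_n)\wedge1$ and $a=\min\{\Delta(h),(nh^d)^{-1/2}\}$, with $k=1$ in part (a). The hypotheses give $\Delta(h)\min\{1,(h/s)^k\}\le\Delta(s)$, so condition 2 holds. We obtain $R\gtrsim\min\{r_n,\varepsilon/(1\vee\sigma)\}$ in part (a), and $R\gtrsim\min\{r_n,\Delta(\sigma)\}$ in part (b). Combine these with (A.3). ∎

**Proof of the lower bound in Theorem 4.1.** By (A.3), it remains to show $R\gtrsim\Phi$. Keep the notation $u$, $b$ and $\omega_-$ of Section A.2.

Frequencies with $u>L$ contribute at most $e^{-L/2}\le r_N$ to $\Phi$. Frequencies below $\omega_-$ contribute at most a constant times the contribution of $\omega_-$, because $A$ is nondecreasing, $\sigma\omega_-\le1$, and $(\omega_-^d/n)^{1/2}\le\lambda/\omega_-$. So fix $\omega\in[\omega_-,\sqrt L/\sigma]$. Treating $u\le1$ and $u\ge1$ separately shows that $b\ge L/(2c_0)$.

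We need a compactly supported perturbation that decays like $e^{-s^2\omega^2/2}$ at every noise level $s$, down to the floor $e^{-L}$.

*Step 1: a band-limited window.* Let $T=C_1L$ for a large constant $C_1$, and let $Z\sim\mathcal N(0,\mathrm I/T)$. Define
$$W(y)=K(y)\,\mathbb E\big[\cos(y\cdot Z)\mathbf 1_{|Z|\le1}\big].$$
This function is even, and $|W|+|\nabla W|\lesssim(1+|y|)^{-d-1}$. Its transform $\hat W(z)=\mathbb E[\hat K(z-Z)\mathbf 1_{|Z|\le1}]$ is supported in $\{|z|\le2\}$ and satisfies $\hat W(0)\gtrsim1$.

Since $\mathbb E\cos(y\cdot Z)=e^{-|y|^2/(2T)}$ and $\Pr(|Z|>1)\lesssim e^{-T/4}$,
$$\int_{|y|\ge T}|W|\lesssim e^{-T/4}. \tag{A.4}$$
The constants in this step and the next do not depend on $T$.

*Step 2: modulation.* Put $\omega'=\omega+4b$ and $\psi^\circ(x)=W(bx)\sin(\omega'x_1)$. For every $s\ge0$,
$$\psi^\circ_s(x)=\operatorname{Im}\big[e^{i\omega'x_1}(W*G)(bx)\big],\qquad\hat G(z)=\chi(|z|-2)\,e^{-s^2|\omega'e_1+bz|^2/2}.$$
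On the support of $\hat G$, we have $\omega+b\le|\omega'e_1+bz|\le8\omega$. The derivatives of $\hat G$ of order at most $d+1$ are therefore bounded by
$$C(1+s^2b\omega)^{d+1}e^{-s^2b\omega}e^{-s^2\omega^2/2}\lesssim e^{-s^2\omega^2/2}.$$
Hence $|G(y)|\lesssim e^{-s^2\omega^2/2}(1+|y|)^{-d-1}$, and
$$|\psi_s^\circ(x)|\lesssim e^{-s^2\omega^2/2}(1+b|x|)^{-d-1}. \tag{A.5}$$
Evaluating the Fourier transform at $\omega'e_1$ and using $\sigma^2b\omega\le1$ gives
$$\|\psi_\sigma^\circ\|\ge\tfrac12b^{-d}\hat W(0)e^{-\sigma^2\omega'^2/2}\gtrsim b^{-d}e^{-u/2}. \tag{A.6}$$

*Step 3: truncation.* Let $\psi(x)=\psi^\circ(x)\chi(b|x|/T-1)$. This function is odd, so it has integral zero, and it satisfies the pointwise bounds of Lemma A.2. By (A.4), $\|\psi-\psi^\circ\|\lesssim b^{-d}e^{-C_1L/4}$.

Choose $C_1$ and $D$ large. Since $u\le L$, (A.5) and (A.6) give the localization required by Lemma A.2, together with
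$$b^d\|\psi_\sigma\|\gtrsim e^{-u/2},\qquad b^d\|\psi_s\|\lesssim e^{-s^2\omega^2/2}+e^{-L}\quad(s\ge0). \tag{A.7}$$
Then choose $c_0$ small enough that the support radius $2T/b$ is at most $1/8$.

Take $a=\min\{A(\omega),\lambda/\omega,(b^d/n)^{1/2}\}$, which is at most $1$. Both $A(\omega)e^{-s^2\omega^2/2}$ and $e^{-L}$ are at most $\Delta(s)$, so condition 2 of Lemma A.2 holds. Thus $R\gtrsim ae^{-u/2}$. Taking the supremum over $\omega$ completes the proof. ∎

**Proof of Corollary 4.5.** Here $L$ is of order $\log n$, so Theorem 4.1 applies for large $n$. With $y=\omega^2/\Omega^2$, direct minimization gives $A(\omega)=n^{-\kappa(1-y)_+}$. Since $b\le1/\sigma$, $\Phi$ is at most a power of $\log n$ times
$$\sup_{y\ge0}\ n^{-y/2}\min\{n^{-\kappa(1-y)_+},n^{-1/2}\}=n^{-1+1/(4\kappa)}.$$
The frequency with $y=1-1/(2\kappa)$ gives the matching lower bound on $\Phi$. Also $r_N\le n^{-1}(\log n)^{O(1)}$. This proves the first claim.

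For $w\le1/2$, take $Q=P$. Jensen's inequality over $\bar Q$ bounds the risk below by $\frac12\mathbb E\|\bar P_\sigma-P_\sigma\|$. Its supremum over $P$ is $\gtrsim n^{-1/2}$, by (A.3) with $m=0$.

For $w\ge1/2$, the risk is at least the bias $w\|\mu_\sigma\|$. Take $Q=p_*$ and $P=p_*+c\Omega^{-1}\psi(\cdot-z)$, where $z$ is the center of $I$ and $\psi$ is the perturbation above with $\omega=\Omega$. By (A.7), this pair lies in $\mathcal C(\Delta)$ and has $\|\mu_\sigma\|\gtrsim\Omega^{-d-1}n^{-1/2}$. ∎

### A.4 Adaptation to the profile

**Proof of Theorem 4.2.** Write $\lessapprox$ for an inequality up to a constant times a power of $\ell$.

*Multiplier bounds.* Suppose that $G$ is supported in $\{|\xi|\lesssim\omega_j\}$ and that $|D^kG|\lessapprox t\,\omega_j^{-k}$ for $k\le d$. Then $\|G\|_{\mathcal A}\lessapprox t$ by (A.10) below. In particular, the kernels of $F_j$ and $\hat B_j$ have norm $\lessapprox1$.

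Apply the same fact to $\hat B_je^{s^2|\xi|^2/2}$. Differentiation produces powers of $1+s^2\omega_j^2$. These are absorbed by increasing $\omega_{j+1}$ to $\omega_{j+2}$ in the exponent, because $\omega_{j+2}^2-\omega_{j+1}^2\gtrsim\omega_j^2/\ell$. Thus $\|B_j*\mu\|\lessapprox e^{s^2\omega_{j+2}^2/2}\Delta(s)$ for all $s$, which gives
$$\|B_j*\mu\|\lessapprox A(\omega_{j+2}). \tag{A.8}$$

The same argument applies to $(F_{j+1}-F_{j-2})e^{-\sigma^2|\xi|^2/2}$. For $j\ge1$ and any $g$ with spectrum in the support of $\hat B_j$, it gives
$$\|g*\gamma_\sigma\|\lessapprox e^{-\sigma^2\omega_{j-3}^2/2}\|g\|. \tag{A.9}$$
For $j=0$ and $\sigma\le1$, (A.9) is immediate.

*One band.* We have $\|B_j*P\|\le S_j$. For $j\ge1$, this follows from $B_j*K^{\omega_{j-1}}=0$ and Lemma A.3. By Lemma A.1, McDiarmid's inequality and a union bound, with probability at least $1-1/N$,
$$\|B_j*(\bar P-P)\|\le v_j,\qquad\|B_j*(\bar Q-Q)\|\le v_j\sqrt{n/m}\qquad(0\le j\le J).$$
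We work on this event.

If step 1 selects $\bar Q$, its error is at most $\min\{4v_j,\|B_j*\mu\|+v_j\sqrt{n/m}\}$. If it selects $\bar P$, then $\|B_j*\mu\|>v_j$ and the error is at most $v_j$, so the same bound holds.

If step 2 sets $Z_j$ to zero, the previous error exceeded $S_j$ and the new error is at most $S_j$. Otherwise the error is at most $3S_j$. With $\omega=\omega_{j+2}$, (A.8) now shows that the final error $E_j=Z_j-B_j*P$ satisfies
$$\|E_j\|\lessapprox\min\Big\{A(\omega),\frac\lambda\omega,\sqrt{\frac{\omega^d}n}\Big\}+\min\Big\{1,\frac\lambda\omega,\sqrt{\frac{\omega^d}m}\Big\}.$$

*Summing the bands.* Fix $\sigma\le1$. If $\sigma^2\omega_{j-3}^2>2\ell$, then (A.9) gives $\|E_j*\gamma_\sigma\|\lessapprox1/N\le r_N$.

Otherwise $\sigma^2\omega^2\lesssim\ell$, and the exponential in (A.9) is $\lesssim e^{-\sigma^2\omega^2/2}$. The first minimum then contributes $\lessapprox\Phi(\sigma)$, and the second contributes $\lessapprox r_m\asymp r_N$. There are $O(\ell^2)$ bands.

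The omitted frequencies have multiplier $1-F_J=(1-F_J)(1-\widehat{K^{\omega_J}})$. By Lemma A.3 and $\omega_J\ge N$, their contribution is
$$\lessapprox\min\{\lambda/\omega_J,\ e^{-c\sigma^2\omega_J^2}\}\lesssim\min\{1,\ \lambda N^{-1/d},\ (N\sigma^d)^{-1/2}\}\le r_N.\qquad∎$$

### A.5 High noise levels

**Proof of Theorem 4.3.** *Upper bound.* If $m<n$, use Algorithm 1. Otherwise, define
$$[\nu]=\sup_{s>0}\|\nu_s\|/k_n(s),\qquad Y=[\bar P-\bar Q-\mu].$$
We claim that $\mathbb EY\lesssim\ell$. Lemma A.1 handles $s\ge1$. For $s\le n^{-1/d}$, we have $k_n(s)\ge1$. Between these values, apply Lemma A.1 on a dyadic grid of $O(\ell)$ points and use that $\|\nu_s\|$ is nonincreasing in $s$.

Among signed measures $\mu'$ on $I$ with mass zero and $\|\mu'_s\|\le2\Delta(s)$ for all $s$, choose one that minimizes $[\bar P-\bar Q-\mu']$ to within $1$. Since $\mu$ is a candidate, $[\mu'-\mu]\le2Y+1$. Therefore $(\mu'-\mu)/(2Y+4)$ is feasible in the definition of $M$. The estimator $(\bar Q+\mu')_\sigma$ has risk $\lesssim k_m(\sigma)+\ell M(\sigma)$.

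*Lower bound.* By (A.3), $R\gtrsim(\sigma\wedge1)^{d/2}k_N$. Let $\nu$ be feasible for $M$. It has mass zero because $k_n(s)\to0$ as $s\to\infty$. Taking $s=1/(1+|\xi|)$ gives
$$|\hat\nu(\xi)|\lesssim(1+|\xi|)^{d/2}/\sqrt n.$$

Put $\eta=c(\sigma\wedge1)^2/\ell$ and $\varphi^\eta=\eta^{-d}\varphi(\cdot/\eta)$, with $\varphi$ as in Section A.3. Let $g$ be the pushforward of $\nu*\varphi^\eta$ under contraction by the factor $1+4\eta$ about the center of $I$. It has three properties.

- It is supported in $[\eta/2,1-\eta/2]^d$, where $p_*\gtrsim\eta^d$.
- By Fourier inversion, $|g|+|\nabla g|\lesssim\eta^{-3d}/\sqrt n$.
- For every $s$, $\|g_s\|=\|\nu_{(1+4\eta)s}*\varphi^\eta\|\le\Delta(s)$.

For a small constant $c'$, the pairs $(p_*,p_*)$ and $(p_*+c'\eta^{4d}g,\,p_*)$ therefore lie in $\mathcal C(\Delta)$, and their data laws are within total variation $1/2$. Hence $R\gtrsim\eta^{4d}\|g_\sigma\|$.

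We have $\|g_\sigma\|=\|\nu_\sigma*\pi\|$ for a centered probability measure $\pi$ with second moment $\lesssim\eta\sigma^2$. Take $\omega=C\sqrt\ell/\sigma$ with $C$ large. Lemma A.3, applied at level $\sigma/\sqrt2$, gives
$$\|\nu_\sigma-K^\omega*\nu_\sigma\|\lesssim N^{-1}\|\nu_{\sigma/\sqrt2}\|\lesssim k_N(\sigma).$$
Taylor's formula gives $\|K^\omega-K^\omega*\pi\|\lesssim\omega^2\eta\sigma^2$, so this norm is at most $1/2$ for small $c$. Consequently,
$$\|\nu_\sigma-\nu_\sigma*\pi\|\le\tfrac12\|\nu_\sigma\|+O(k_N).$$
Thus $\|\nu_\sigma\|\lesssim\|g_\sigma\|+k_N\lesssim\eta^{-4d}R$. Take the supremum over $\nu$. ∎

### A.6 Auxiliary lemmas

Cauchy–Schwarz with weight $(1+|x|/t)^d$, followed by Plancherel, gives Bernstein's classical inequality
$$\|G\|_{\mathcal A}\lesssim t^{d/2}\big(\|G\|_2+t^{-d}\|D^dG\|_2\big),\qquad t>0. \tag{A.10}$$
The norm $\|\cdot\|_{\mathcal A}$ is invariant under dilations.

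**Lemma A.3 (Smooth cutoffs).** *For $P\in\mathcal P_\lambda$, a finite signed measure $\nu$, $\omega>0$ and $s\ge0$,*
$$\|P-K^\omega*P\|\lesssim\lambda/\omega,\qquad\|K^\omega*\nu\|\lesssim e^{s^2\omega^2/2}\|\nu_s\|,\qquad\|\gamma_s-K^\omega*\gamma_s\|\lesssim e^{-cs^2\omega^2}.$$

*Proof.* The first bound holds because $K$ has integral one and finite first absolute moment, and the density of $P$ has gradient of $L^1$ norm at most $\lambda$.

For the second, the rescaled multiplier $\hat K(\xi)e^{s^2\omega^2|\xi|^2/2}$ is supported in $\{|\xi|\le1/2\}$. Its derivatives up to order $d$ are $\lesssim(1+s^2\omega^2)^de^{s^2\omega^2/8}$. Apply (A.10) with $t=1$.

The third is trivial for $s\omega\le1$. Otherwise, apply (A.10) with $t=1$ to $(1-\hat K(\xi/(s\omega)))e^{-|\xi|^2/2}$, which vanishes for $|\xi|\le s\omega/4$. ∎

**Lemma A.4 (Splitting between two noise levels).** *For $\alpha,\beta,\omega>0$, there is a smooth, compactly supported radial function $F$, equal to $1$ on $\{|\xi|^2\le\omega^2-1/\alpha\}$, such that*
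$$\|Fe^{\beta|\xi|^2}\|_{\mathcal A}\lesssim(1+\beta\omega^2)^{\frac{d-1}2}e^{\beta\omega^2},\qquad\|(1-F)e^{-\alpha|\xi|^2}\|_{\mathcal A}\lesssim(1+\alpha\omega^2)^{\frac{d-1}2}e^{-\alpha\omega^2},$$
*and, for $0\le j\le d$,*
$$\big\|D^j[(1-F)e^{-\alpha|\xi|^2}]\big\|_2\lesssim\alpha^{\frac j2-\frac d4}(1+\alpha\omega^2)^{\frac j2+\frac{d-2}4}e^{-\alpha\omega^2}.$$

*Proof.* Put $x=|\xi|^2-\omega^2$. Take $F=\chi(\beta x)$ if $\beta\le\alpha$, and $F=\chi(\alpha x+1)$ if $\beta>\alpha$. Write $Fe^{\beta x}=g_1(\beta x)$ and $(1-F)e^{-\alpha x}=g_2(\alpha x)$. In the two cases, $(g_1(y),g_2(y))$ is respectively
$$\big(\chi(y)e^y,\ (1-\chi(\beta y/\alpha))e^{-y}\big)\quad\text{and}\quad\big(\chi(\alpha y/\beta+1)e^y,\ (1-\chi(y+1))e^{-y}\big).$$
Each of these four functions satisfies $|g^{(j)}(y)|\lesssim e^{-|y|}$ for $j\le d$, uniformly in $\alpha$ and $\beta$.

For such a $g$ and $w\ge0$, let $G(\xi)=g(|\xi|^2-w^2)$. Then
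$$|D^jG(\xi)|\lesssim(1+|\xi|)^je^{-||\xi|^2-w^2|}.$$
Integrating in polar coordinates, with $|r^2-w^2|\ge|r-w|\max\{w,|r-w|\}$, gives
$$\|D^jG\|_2\lesssim(1+w)^{j+(d-2)/2}.$$
By (A.10) with $t=1+w$, $\|G\|_{\mathcal A}\lesssim(1+w)^{d-1}$. The three claims follow by dilation, with $w=\sqrt\beta\,\omega$ for $g_1$ and $w=\sqrt\alpha\,\omega$ for $g_2$. ∎
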